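\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\LL}{\mathcal{L}}

\title{Free Samples in Data Markets with Gaussian Features:\\ A Phase Transition in the Number of Sellers per Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when sellers who hold different data offer free samples. A buyer wants one linear functional of an unknown parameter in $\R^d$, and each of $K$ sellers measures a functional given by its own feature vector. Sellers commit to trials that reveal something about their noise level. The buyer then runs an optimal procurement auction, with divisible samples and a linear estimator. Ananthakrishnan, Fallah and Jordan showed that a large number of sellers forces maximal disclosure when all of them measure the same scalar. We show that with Gaussian features and no idiosyncratic bias, disclosure is governed by the ratio $K/d>1$. In high dimension, offering no trial is strictly dominant below one explicit ratio, and offering the most informative trial is strictly dominant above another. The two ratios do not depend on the available trials, the feature covariance or the buyer's target. As the spread of qualities and costs shrinks, both converge to $1/\Pr(|N(0,1)|>1)\approx3.15$. For unrestricted trials and a class of cost distributions that includes the uniform ones, we also find the exact ratio above which no quality distribution sustains an opaque market, and the exact ratio below which none sustains a transparent one. The proofs rest on an exact finite-sample formula for the law of weighted $\ell_1$ minimization with a Gaussian design.
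\end{abstract}

\section{Introduction}

A data vendor can let a buyer inspect a few records before a sale. Ananthakrishnan, Fallah and Jordan \cite{AFJ} asked when competing vendors choose to do so. In their model, $K$ sellers observe the same unknown scalar with different noise levels. Each commits to a number of free samples, and the buyer then holds an auction and buys from one seller. They show that a market with no free samples can be an equilibrium, and that for large $K$ the only equilibrium has every seller offering the maximum.

That conclusion concerns sellers whose data are perfect substitutes. In most data markets, sellers cover different populations, sites or conditions, and a buyer must combine several of them. Sellers with different means are the first open direction listed in \cite{AFJ}. The question is whether competition still produces free samples in such a market and, if it does, how much competition is needed.

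We answer it in a linear model. Seller $i$'s samples have mean $\langle\bx_i,\theta\rangle$, possibly plus an idiosyncratic bias, where $\theta\in\R^d$ is unknown and the feature vector $\bx_i$ is public. The buyer wants $\langle\bx_0,\theta\rangle$. The timing, the private costs and the buyer's objective are those of \cite{AFJ}. A trial may be any signal about the seller's variance, so the samples need not be Gaussian. Like the relaxed problem of \cite{AFJ}, our model allows real-valued sample sizes. The first result shows that a large number of sellers is not enough.

\paragraph{Theorem 1 (Informal)} Suppose every seller has nonzero weight in the minimum-norm representation of the target. If the features are linearly independent, or if there is idiosyncratic bias and the buyer's weight on payments is small enough, then offering no trial is strictly dominant, however large $K$ is.

\vspace{2mm}

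A buyer who cannot do without a seller orders a quantity that is concave in that seller's expected variance. Information spreads this expectation out, and so it lowers expected sales. Disclosure can pay only if the buyer is able to drop sellers. Our main result says how much redundancy that takes.

\paragraph{Theorem 2 (Informal)} Suppose the features are Gaussian, there is no idiosyncratic bias, and $K>d$. There are explicit constants $1<\alpha_-<\alpha_+$ such that, for large $d$, offering no trial is strictly dominant if $K/d$ stays a fixed distance below $\alpha_-$, and offering the most informative trial is strictly dominant if $K/d$ stays a fixed distance above $\alpha_+$. Both constants tend to $1/\Pr(|N(0,1)|>1)\approx3.15$ as the spread of qualities and costs shrinks. The second conclusion holds in every dimension once $K/d$ exceeds a larger constant.

\vspace{2mm}

In this market exactly $d$ sellers make a sale. So when sellers are similar and $d$ is large, free trials disappear if more than about $31.7\%$ of sellers sell, and are maximal if fewer do. A thousand sellers may disclose everything in a market of dimension one hundred and nothing in a market of dimension five hundred.

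When qualities differ widely, the interval $[\alpha_-,\alpha_+]$ can be long. For any finite menu of trials, we reduce the limiting equilibria in this interval to a fixed-point condition involving one scalar. For unrestricted trials, we find two exact boundaries.

\paragraph{Theorem 3 (Informal)} Consider the high-dimensional market of Theorem 2 with unrestricted trials, under a condition on costs that all uniform distributions satisfy. There are ratios $\alpha^\circ<\alpha^*$ that depend only on the cost distribution. Below $\alpha^*$ some quality distribution makes no disclosure an equilibrium, and above it none does. Above $\alpha^\circ$ some quality distribution makes full disclosure an equilibrium, and below it none does. As the cost range shrinks, $\alpha^\circ$ tends to about $1.85$ and $\alpha^*$ to about $3.15$.

\vspace{2mm}

The optimal auction in this market solves a weighted $\ell_1$ minimization problem. To prove dominance among all trials, we need the sign of the second derivative of one seller's payoff, in a finite market, against arbitrary behavior by the others. We obtain it from an exact formula for the law of the minimizer (Proposition~\ref{prop:law}). One consequence of the formula is easy to state. If seller $j$ has price $a_j$, the set of sellers who make a sale is distributed exactly as the set of the $d$ largest among $|Z_1|/a_1,\dots,|Z_K|/a_K$, where the $Z_j$ are independent standard normals.

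\subsection{Related Work}

\paragraph{Free samples in data markets.} The closest work is \cite{AFJ}. We take from it the game, the use of virtual costs, and the observation that a seller who looks better may sell fewer samples. Its model is the case $d=1$, $\bx_j=1$, with no bias and a two-point prior. Theorem~\ref{thm:main} concerns Gaussian features, so it does not contain the theorems of \cite{AFJ}. Drakopoulos and Makhdoumi \cite{DM} study a buyer who can exploit the free samples. Hu, Wainwright and Bates \cite{HWB} elicit quality through a test run after the purchase.

\paragraph{Data acquisition and experimental design.} Mechanisms that buy data for estimation appear in \cite{CLRWZ,CILSZ}, and data selection by experimental design appears in \cite{Lu}. The reduction of the optimal design for a linear functional to $\ell_1$ minimization is due to Elfving \cite{Elfving}. Proposition~\ref{prop:mech} combines it with Myerson's lemma \cite{Myerson}.

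\paragraph{Competitive information design.} The link between convexity and disclosure is standard \cite{KG}. Competition among senders is studied in \cite{GK,Ivanov,AK,Ding,Banerjee}, and disclosure before an optimal auction in \cite{TW}. Several of these papers obtain full disclosure when many senders compete for a single prize. Johnson and Myatt \cite{JM} show that a monopolist favors dispersed valuations when it serves a niche and concentrated ones when it serves a mass market. Our threshold has a similar reading. Here the number of winners and their quantities come from the buyer's estimation problem, which determines where the threshold lies.

\paragraph{Random $\ell_1$ minimization.} The solutions of Gaussian $\ell_1$ problems are known to behave asymptotically like soft-thresholded normals \cite{BM,LW,BZ}; see \cite{WDY,KP} for recent analyses of minimum-norm interpolation. Exact formulas of related kinds count faces of projected polytopes \cite{DT}, express the law of a conic program with a random objective through curvature measures \cite{AB}, and give the joint density of the Lasso and its subgradient \cite{Zhou}. We are not aware of an earlier statement of Proposition~\ref{prop:law}.

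\section{Model}

There are $K$ sellers and an unknown parameter $\theta\in\R^d$. A buyer wants to estimate $\langle\bx_0,\theta\rangle$. Seller $i$ can supply i.i.d.\ samples with mean $\langle\bx_i,\theta\rangle+b_i$ and variance $\sigma_i^2$, at a private cost $c_i$ per sample. The biases $b_i$ are unobserved and have mean zero and variance $\tau^2\ge0$. The variances are drawn from a prior $\mu$ with mean $\sigma_0^2$. The smallest and largest points of its support are $\sigma_L^2$ and $\sigma_H^2$, where $0<\sigma_L<\sigma_H<\infty$. The costs have distribution $F$ and density $f$ on $[c_{\min},c_{\max}]$, with $c_{\min}>0$. Biases, variances and costs are mutually independent and independent of the features. The target $\bx_0$ lies in the span of $\bx_1,\dots,\bx_K$.

\paragraph{Timing and information.} First, each seller publicly commits to a \emph{trial}, which is a signal whose law depends only on $\sigma_i^2$. Then features, variances and costs are realized, and the features and signals become public. Finally, the buyer runs a mechanism that maps reported costs to quantities $n_i\in[0,\infty)$ and payments. As in \cite{AFJ}, a trial is used only to evaluate quality.

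Let $s_i$ be the posterior mean of $\sigma_i^2$. Only the law $G$ of $s_i$ will matter, so we identify a trial with its law. We write $G\prec G'$ if $G'\ne G$ is a mean-preserving spread of $G$. Every trial lies weakly between the empty trial $G_0=\delta_{\sigma_0^2}$ and full revelation $\mu$. Sellers choose from a \emph{menu} that contains $G_0$ and a most informative element.

Two menus are of particular interest. The \emph{unrestricted menu} contains all trials. The menu of \cite{AFJ} consists of $G_0$ and the trials $G_m$, $2\le m\le M$, that reveal the sample variance of $m$ Gaussian samples. That statistic is sufficient for $m-1$ independent $N(0,\sigma_i^2)$ contrasts. Each further contrast moves the posterior mean, so $G_0\prec G_2\prec\dots\prec G_M$.

\paragraph{Estimation.} The buyer uses a weighted sum of the purchased sample means, with weights $\bw\in\R^K$ fixed before the purchased data are seen. Unbiasedness for all $\theta$ requires $\sum_jw_j\bx_j=\bx_0$. The mean squared error is then
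\[
\sum_{j=1}^K w_j^2\Bigl(\tau^2+\frac{s_j}{n_j}\Bigr),\qquad\text{with }0/0=0 .
\]

\paragraph{Utility functions.} A seller's utility is its payment minus $c_in_i$. The buyer minimizes the mean squared error plus $\lambda>0$ times total payments.

\paragraph{Solution concept.} Given features and beliefs, the buyer uses the optimal Bayesian incentive compatible and interim individually rational mechanism described in Section~\ref{sec:mech}. Sellers anticipate this and choose trials simultaneously. We say that \emph{information is harmful} if every seller strictly prefers $G$ to $G'$ whenever $G\prec G'$, whatever trials the others choose. We say that \emph{information is beneficial} if the reverse preference always holds. In the first case $G_0$ is strictly dominant on every menu. In the second case the most informative trial is strictly dominant. Either way the equilibrium is unique, also among mixed and correlated strategies.

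\section{The Mechanism Design Subproblem}\label{sec:mech}

The following regularity condition holds throughout.

\begin{assumption}[Regular costs]\label{ass:cost}
The density $f$ is bounded away from zero, and the virtual cost $\psi(c)=c+F(c)/f(c)$ is non-decreasing.
\end{assumption}

Put $\psi_{\min}=c_{\min}$ and $\psi_{\max}=\psi(c_{\max})$. We call $a_j=\sqrt{s_j\psi(c_j)}$ the \emph{price} of seller $j$. Prices lie between $a_{\min}=\sigma_L\sqrt{\psi_{\min}}$ and $a_{\max}=\sigma_H\sqrt{\psi_{\max}}$.

\begin{proposition}[Optimal purchasing rule]\label{prop:mech}
An optimal mechanism chooses the weights that solve
\begin{equation}\label{eq:lp}
\min_{\bw}\ \tau^2\|\bw\|^2+2\sqrt\lambda\sum_ja_j|w_j|\quad\text{subject to}\quad\sum_jw_j\bx_j=\bx_0,
\end{equation}
with ties broken by least Euclidean norm, and buys $n_j=|w_j|\sqrt{s_j/(\lambda\psi(c_j))}$ samples from seller $j$. Seller $i$'s expected utility from trial $G$ is $\lambda^{-1/2}\int v_i\,dG$, where
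\begin{equation}\label{eq:v}
v_i(s)=\int_{c_{\min}}^{c_{\max}}\frac{F(c)}{\psi(c)}\,e_i\bigl(\sqrt{s\psi(c)}\bigr)\,dc,\qquad e_i(a)=a\,\E\bigl[\,|w_i|\ \big|\ a_i=a\bigr].
\end{equation}
The expectation is over the features and the other sellers' prices.
\end{proposition}

\begin{proof}
By Myerson's lemma \cite{Myerson}, every admissible mechanism pays seller $j$ at least $\E[n_j\psi(c_j)]$ in expectation. If $n_j$ is non-increasing in $c_j$, this bound is attained by the truthful payment $c_jn_j+\int_{c_j}^{c_{\max}}n_j(c,\bm c_{-j})\,dc$. We therefore minimize $\sum_j[w_j^2(\tau^2+s_j/n_j)+\lambda n_j\psi(c_j)]$ pointwise. Minimizing over $n_j$ gives the stated quantity and leaves \eqref{eq:lp}.

Let $\bw$ and $\bw'$ solve \eqref{eq:lp} at two price vectors that differ only in $a_j<a_j'$. Adding the two optimality inequalities gives $|w_j'|\le|w_j|$. Hence $n_j$ is non-increasing in $c_j$, and the mechanism is optimal. Seller $i$ earns $\E[n_iF(c_i)/f(c_i)]$. Substituting $n_i=a_i|w_i|/(\sqrt\lambda\,\psi(c_i))$ gives \eqref{eq:v}.
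\end{proof}

We make two remarks. First, $v_i$ does not depend on seller $i$'s own trial. By Jensen's inequality, information is harmful if $v_i$ is always strictly concave on $[\sigma_L^2,\sigma_H^2]$, and beneficial if it is always strictly convex. By \eqref{eq:v}, it suffices for $z\mapsto e_i(\sqrt z)$ to have the same property on $[a_{\min}^2,a_{\max}^2]$.

Second, rounding quantities up preserves monotonicity and changes a seller's utility by at most $c_{\max}-c_{\min}$. When $\tau=0$, utilities are proportional to $\lambda^{-1/2}$. So for fixed $K$, $d$ and a finite menu, the strict preferences below survive rounding if $\lambda$ is small.

\subsection{The law of the allocation}

When $\tau=0$, problem \eqref{eq:lp} minimizes $\sum_ja_j|w_j|$. Let $\varphi$ be the standard normal density. Let $Z,Z_1,\dots,Z_K,g$ be independent standard normals, and put $p(x)=\Pr(|Z|>x)$. For $t>0$ define
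\begin{equation}\label{eq:defs}
Y_j=(|Z_j|-ta_j)_+,\qquad S(t)=\{j:Y_j>0\},\qquad B=\sum_{j\in S(t)}a_jY_j,\qquad Q=\sum_{j\in S(t)}a_j^2 .
\end{equation}

\begin{proposition}[Exact law of the weights]\label{prop:law}
Let $\tau=0$ and $K\ge d\ge1$. Fix positive prices, and let $\bx_0,\dots,\bx_K$ be independent $N(0,I_d)$ vectors. Almost surely, \eqref{eq:lp} has a unique solution, and it has exactly $d$ nonzero entries. For every measurable $\Phi\ge0$,
\begin{equation}\label{eq:law}
\E\,\Phi(|w_1|,\dots,|w_K|)=\int_0^\infty\!\!\int_0^\infty\E\Bigl[\one_{\{|S(t)|=d\}}\,\Phi\Bigl(\frac{\bm Y}{\beta}\Bigr)\,2\varphi\Bigl(\beta-\frac{tB}{\beta}\Bigr)\,t\Bigl(Q+\frac{B^2}{\beta^2}\Bigr)\Bigr]d\beta\,dt .
\end{equation}
In particular, the support of $\bw$ has the law of the index set of the $d$ largest values of $|Z_j|/a_j$, and
\begin{equation}\label{eq:mean}
\E|w_i|=\int_0^\infty\E\Bigl[\one_{\{|S(t)|=d\}}\,Y_i\,\frac{g^2+2tB+2t^2Q}{\sqrt{g^2+4tB}}\Bigr]\frac{dt}{t}.
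\end{equation}
\end{proposition}

\begin{proof}
\emph{Reduction to one basis.} For a set $S$ of $d$ sellers, let $X_S$ be the matrix with columns $\bx_j$, $j\in S$, and put $\bw^S=X_S^{-1}\bx_0$. Almost surely no entry of $\bw^S$ vanishes. Define $\bm u^S$ by $\langle\bx_j,\bm u^S\rangle=a_j\operatorname{sign}w_j^S$ for $j\in S$.

Some $\bw^S$ is optimal, since a linear program has a basic optimal solution. By complementary slackness, $\bw^S$ is optimal if and only if $|\langle\bx_j,\bm u^S\rangle|\le a_j$ for all $j\notin S$. Almost surely none of these inequalities is an equality, and then the optimum is unique. The vectors $\bx_j$ with $j\notin S$ are independent of $(\bw^S,\bm u^S)$. Writing $T=1/\|\bm u^S\|$ and extending $\bw^S$ by zeros, we obtain
\begin{equation}\label{eq:sumS}
\E\,\Phi(|\bw|)=\sum_{|S|=d}\E\Bigl[\Phi(|\bw^S|)\prod_{j\notin S}\bigl(1-p(Ta_j)\bigr)\Bigr].
\end{equation}

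\emph{The joint law of $\bw^S$ and $T$.} Write the $d\times(d+1)$ Gaussian matrix $[X_S,\bx_0]$ as $\mathcal W^{1/2}O$. Here $\mathcal W$ is a $d\times d$ standard Wishart matrix with $d+1$ degrees of freedom, and $O$ has orthonormal rows and is independent of $\mathcal W$. The kernel of $O$ is a uniformly random line, and it is spanned by $(\bw^S,-1)$. Hence $\bw^S$ is a function of $O$. It has the law of $\bm\gamma/\beta$, where $\bm\gamma\sim N(0,I_d)$ and $\beta$ is independent with density $2\varphi$ on $(0,\infty)$.

Let $L=\sum_{j\in S}a_j|w_j^S|$ and $\bm v=((a_j\operatorname{sign}w_j^S)_{j\in S},L)\in\R^{d+1}$. Then $O^\top\mathcal W^{1/2}\bm u^S=\bm v$. It follows that $\|O\bm v\|^2=\|\bm v\|^2=Q+L^2$, where $Q=\sum_{j\in S}a_j^2$, and that
\[
T^{-2}=(O\bm v)^\top\mathcal W^{-1}(O\bm v).
\]
If $\mathcal W$ is standard Wishart of size $d$ with $n\ge d$ degrees of freedom and $\bm\ell\ne0$ is fixed, then $\|\bm\ell\|^2/\bm\ell^\top\mathcal W^{-1}\bm\ell$ has the $\chi^2_{n-d+1}$ law \cite[Theorem 3.2.12]{Muirhead}. So, given $O$, the variable $(Q+L^2)T^2$ is $\chi_2^2$. Equivalently, $T$ has conditional density $t(Q+L^2)e^{-t^2(Q+L^2)/2}$.

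\emph{Completing the square.} Put $y_j=|\gamma_j|$ and $B=\sum_{j\in S}a_jy_j$, so that $L=B/\beta$. The term of \eqref{eq:sumS} indexed by $S$ is the integral of $\Phi(\bm y/\beta)$, over positive $\beta$, $t$ and $(y_j)_{j\in S}$, against
\[
2\varphi(\beta)\prod_{j\in S}2\varphi(y_j)\cdot t\Bigl(Q+\frac{B^2}{\beta^2}\Bigr)e^{-t^2(Q+B^2/\beta^2)/2}\prod_{j\notin S}\bigl(1-p(ta_j)\bigr).
\]
Now use the identities
\[
\varphi(y_j)e^{-t^2a_j^2/2}=\varphi(y_j+ta_j)e^{ta_jy_j},\qquad\varphi(\beta)\,e^{tB-t^2B^2/(2\beta^2)}=\varphi(\beta-tB/\beta).
\]
The variable $Y_j$ has density $2\varphi(y+ta_j)$ on $(0,\infty)$ and mass $1-p(ta_j)$ at zero. Summing over $S$ gives \eqref{eq:law}.

\emph{The two consequences.} Put $b=tB$ and substitute $g=\beta-b/\beta$, which maps $(0,\infty)$ onto $\R$. Then
\[
\frac{d\beta}{\beta}=\frac{dg}{\sqrt{g^2+4b}},\qquad\beta=\frac{\sqrt{g^2+4b}+g}{2},\qquad\frac b\beta=\frac{\sqrt{g^2+4b}-g}{2}.
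\]
Terms that are odd in $g$ integrate to zero, and the even part of $(b/\beta)^2$ is $g^2/2+b$. Taking $\Phi=|w_i|$ gives \eqref{eq:mean}.

If $\Phi$ indicates that the support equals $S$, the integral over $\beta$ equals $tQ+B=\sum_{j\in S}a_j|Z_j|$. Since $\E[a_j|Z_j|\one_{\{|Z_j|>ta_j\}}]=-\frac{d}{dt}p(ta_j)$, the probability of that support is
\[
\int_0^\infty-\frac{d}{dt}\Bigl[\prod_{j\in S}p(ta_j)\Bigr]\prod_{j\notin S}\bigl(1-p(ta_j)\bigr)\,dt=\Pr\Bigl(\min_{j\in S}\frac{|Z_j|}{a_j}>\max_{j\notin S}\frac{|Z_j|}{a_j}\Bigr).\qedhere
\]
\end{proof}

\section{Free-Sample Equilibria}

We first treat markets in which the buyer needs every seller. We then turn to markets in which she has a choice.

\subsection{The uninformative equilibrium}

In this subsection the features are fixed. Let $\bw^\circ$ be the solution of $\sum_jw_j\bx_j=\bx_0$ with least Euclidean norm. Let $\Pi$ be the orthogonal projection onto $\{\bw:\sum_jw_j\bx_j=0\}$.

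\begin{theorem}[Irreplaceable sellers offer no trial]\label{thm:none}
Suppose that $w_i^\circ\ne0$ for all $i$. Information is harmful if either
\begin{enumerate}
\item[(i)] $\bx_1,\dots,\bx_K$ are linearly independent, or
\item[(ii)] $\tau^2|w_i^\circ|>\sqrt\lambda\,a_{\max}\sum_j|\Pi_{ij}|$ for all $i$.
\end{enumerate}
\end{theorem}

In the market of \cite{AFJ}, we have $w_i^\circ=1/K$ and $\sum_j|\Pi_{ij}|<2$. Condition (ii) then holds whenever
\[
K\le\frac{\tau^2}{2\sigma_H\sqrt{\lambda\psi_{\max}}}.
\]
Without bias, $\lambda$ only rescales the sellers' utilities, so it has no effect on the number of sellers that forces disclosure. With any positive bias, that number grows at least like $\lambda^{-1/2}$, which is the order of the buyer's purchase.

\subsubsection{Proof of Theorem~\ref{thm:none}}

In case (i), $\bw=\bw^\circ$ at all prices. In case (ii), let $\eta_j=\operatorname{sign}w_j^\circ$ and replace $|w_j|$ by $\eta_jw_j$ in \eqref{eq:lp}. This can only lower the objective. The modified problem has the solution
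\[
w_i=w_i^\circ-\frac{\sqrt\lambda}{\tau^2}\sum_j\Pi_{ij}\eta_ja_j .
\]
By (ii), $w_i$ has sign $\eta_i$. The two objectives therefore agree at this point, so it is the unique solution of \eqref{eq:lp}.

In both cases $|w_i|$ is positive, affine and non-increasing in $a_i$, because $\Pi_{ii}\ge0$. Averaging over the other prices gives $e_i(\sqrt z)=\kappa_1\sqrt z-\kappa_2z$ with $\kappa_1>0$ and $\kappa_2\ge0$. This function is strictly concave. \qed

\subsection{The transition to the maximally informative equilibrium}

For the rest of the paper we make the following assumption.

\begin{assumption}[Gaussian features]\label{ass:gauss}
We have $\tau=0$ and $K>d$. The features $\bx_1,\dots,\bx_K$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ invertible. The target $\bx_0\neq0$ is independent of them, and $\E\|\bx_0\|<\infty$.
\end{assumption}

Applying $\Sigma^{-1/2}$ to all the vectors leaves $\bw$ unchanged. By rotation invariance and homogeneity, the law of $\bx_0$ then affects every $e_i$ only through one positive factor. So in the proofs we take $\bx_0,\dots,\bx_K$ to be standard Gaussian.

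The thresholds are defined by the functions
\[
H(x)=x\,\E(|Z|-x)_+=2x\varphi(x)-x^2p(x),\qquad h(z)=H(\sqrt z),
\]
\[
V(z)=\int_{c_{\min}}^{c_{\max}}\frac{F(c)}{\psi(c)}\,h(z\psi(c))\,dc,\qquad P(z)=\int_{c_{\min}}^{c_{\max}}p\bigl(\sqrt{z\psi(c)}\bigr)f(c)\,dc .
\]
One can think of $z$ as a seller's posterior variance, measured in units set by the market. In a large market, $P(z)$ is then its chance of a sale, and $V(z)$ is proportional to its payoff. Differentiation gives
\begin{equation}\label{eq:h}
h'(z)=\frac{\varphi(\sqrt z)}{\sqrt z}-p(\sqrt z),\qquad h''(z)=\frac{\varphi(\sqrt z)\,(z-1)}{2z^{3/2}},
\end{equation}
and hence
\begin{equation}\label{eq:V2}
2z^{3/2}V''(z)=\int_{c_{\min}}^{c_{\max}}\frac{F(c)}{\sqrt{\psi(c)}}\,\varphi\bigl(\sqrt{z\psi(c)}\bigr)\bigl(z\psi(c)-1\bigr)\,dc .
\end{equation}
The right side is negative on $[0,1/\psi_{\max}]$ and positive on $[1/\psi_{\min},\infty)$. Let $z_-\le z_+$ be its smallest and largest zeros, and define
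\begin{equation}\label{eq:alpha}
\frac1{\alpha_-}=\int P\Bigl(\frac{z_-s}{\sigma_H^2}\Bigr)d\mu(s),\qquad\frac1{\alpha_+}=P\Bigl(\frac{z_+\sigma_0^2}{\sigma_L^2}\Bigr).
\end{equation}

\begin{theorem}[Disclosure is governed by sellers per dimension]\label{thm:main}
Suppose that Assumptions~\ref{ass:cost} and~\ref{ass:gauss} hold, and let $\rho=a_{\max}/a_{\min}$. For every $\varepsilon>0$ there is $d_0$, depending only on $\varepsilon$, $\mu$ and $F$, such that:
\begin{enumerate}
\item[(a)] If $d\ge d_0$ and $K\le(\alpha_--\varepsilon)d$, information is harmful.
\item[(b)] If $d\ge d_0$ and $K\ge(\alpha_++\varepsilon)d$, information is beneficial.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] There is $A$, depending only on $\rho$, such that information is beneficial for every $d\ge1$ and every $K\ge Ad$.
\item[(d)] We have $1/p(1/\rho)\le\alpha_-<\alpha_+\le1/p(\rho)$. In particular, both thresholds tend to $1/p(1)\approx3.15$ as $\rho\to1$.
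\end{enumerate}
\end{theorem}

The constant comes from \eqref{eq:h}. In a large market, a seller with price $a$ makes a sale with probability close to $p(ta)$, where $t$ is set so that $d$ sellers are chosen. Its expected spending $e_i(a)$ is nearly proportional to $H(ta)$. As a function of the seller's variance, this is concave for $ta<1$ and convex for $ta>1$. The change occurs when the chance of a sale is $p(1)\approx0.317$.

\subsubsection{Proof of Theorem~\ref{thm:main}}

Fix a seller $i$ and the trials of its rivals, and write $e=e_i$. The rivals' prices are independent and lie in $[a_{\min},a_{\max}]$. From now on, $S(t)$, $B$ and $Q$ are defined by \eqref{eq:defs} \emph{over the rivals only}. Put
\[
N(t)=|S(t)|,\qquad\pi(t)=\Pr(N(t)=d-1),
\]
and let $\E_t$ denote expectation conditional on $N(t)=d-1$. The letter $C$ denotes a positive constant that may change from line to line. Unless we say otherwise, it depends only on $a_{\min}$ and $a_{\max}$.

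Integrating out $Y_i$ in \eqref{eq:mean} gives the exact representation
\begin{equation}\label{eq:rep}
e(a)=\int_0^\infty\frac{\pi(t)}{t^2}\,\E_t\bigl[J_t(ta)\bigr]\,dt,\qquad J_t(x)=\int_0^\infty k(x,y)\,W(x,y)\,dy,
\end{equation}
where
\[
k(x,y)=2xy\,\varphi(x+y),\qquad W(x,y)=\frac{R_1+2x^2+2xy}{\sqrt{R_2+4xy}},
\]
\[
R_1=g^2+2tB+2t^2Q,\qquad R_2=g^2+4tB .
\]
Note that $\int_0^\infty k(x,y)\,dy=H(x)$.

Let $D=x\,\partial/\partial x$ and $\LL=D^2-2D$. The operator $D$ commutes with rescaling of the argument, and
\[
4z^2\frac{d^2}{dz^2}e(\sqrt z)=(\LL e)(\sqrt z).
\]
We therefore need the sign of $\LL e$. We first estimate the integrand in \eqref{eq:rep}, and then locate the values of $t$ that matter.

\begin{lemma}[Estimates at fixed $t$]\label{lem:est}
Let $a\in[a_{\min},a_{\max}]$ and $\ell\in\{0,1,2\}$.
\begin{enumerate}
\item[(i)] For all $t>0$, $\E_t|D^\ell J_t(ta)|\le C\,d\,t\,e^{-t^2a_{\min}^2/4}$.
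\item[(ii)] There is an absolute constant $\bar x$ such that $\LL J_t(x)\ge|g|H(x)/2$ for all $x\ge\bar x$.
\item[(iii)] Let $\omega(t)=\E_t[R_1/\sqrt{R_2}]$. Then $\omega(t)\ge1/3$. If $d\ge5$ and $t\le\bar t$, then, with $C$ depending also on $\bar t$,
\[
\bigl|\E_t[D^\ell J_t(ta)]-\omega(t)\,D^\ell H(ta)\bigr|\le C\,t\,\omega(t)/d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta=x(x+y)$. Then
\[
Dk=(1-\zeta)k,\qquad D^2k=\bigl((1-\zeta)^2-\zeta-x^2\bigr)k .
\]
The function $W$ is a quadratic in $x$ with nonnegative coefficients, multiplied by $(R_2+4xy)^{-1/2}$. Hence $|DW|+|D^2W|\le C_0W$ for an absolute constant $C_0$. Since $x^2\le\zeta$, there is an absolute constant $C_1$ with
\begin{equation}\label{eq:kW}
|D^\ell(kW)|\le C_1(1+\zeta)^2kW,\qquad\LL(kW)\ge\bigl(\zeta^2-C_1(1+\zeta)\bigr)kW .
\end{equation}
Splitting the numerator of $W$ also gives
\begin{equation}\label{eq:Wbounds}
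\frac{|g|}{2}\le\frac12\sqrt{R_2+4xy}\le W\le\frac{t^2Q+x^2}{\sqrt{xy}}+\sqrt{R_2+4xy}.
\end{equation}
Conditional on the prices and on $S(t)$, the variables $Y_j$ with $j\in S(t)$ are independent, with densities $2\varphi(y+ta_j)/p(ta_j)$. Their means are at most $\E|Z|<1$, because these laws decrease in likelihood ratio as $ta_j$ grows.

(i) Take $x=ta$. On $\{N(t)=d-1\}$ we have $t^2Q+x^2\le Cdx^2$. Using \eqref{eq:kW}, \eqref{eq:Wbounds} and $\varphi(x+y)\le e^{-x^2/2}\varphi(y)$, we get
\begin{equation}\label{eq:dom}
|D^\ell(kW)|\le C\,t(1+t)^6e^{-t^2a_{\min}^2/2}\,(1+y)^4\varphi(y)\,\bigl(d+\sqrt{R_2}\bigr).
\end{equation}
Also $\E_t\sqrt{R_2}\le\sqrt{1+4ta_{\max}d}$. Integrating over $y$ proves (i).

(ii) If $x$ exceeds a large absolute constant, then so does $\zeta\ge x^2$. By \eqref{eq:kW} and \eqref{eq:Wbounds}, $\LL(kW)\ge kW\ge k|g|/2$. Integrate over $y$.

(iii) Let $W_0=R_1/\sqrt{R_2}$. Since $W_0\ge|g|/2$, we have $\omega(t)\ge1/3$. Write
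\[
\frac{W}{W_0}-1=(\xi_1+\xi_2)(1+\xi_3)^{-1/2}+\bigl((1+\xi_3)^{-1/2}-1\bigr),
\]
where, at $x=ta$,
\[
\xi_1=\frac{2x^2}{R_1}\le\frac{a^2}{Q}\le\frac Cd,\qquad\xi_2=\frac{2xy}{R_1}\le\frac{ay}{B},\qquad\xi_3=\frac{4xy}{R_2}\le\frac{ay}{B}.
\]
We have $D\xi_1=2\xi_1$, $D\xi_2=\xi_2$ and $D\xi_3=\xi_3$. The function $(1+\xi_3)^{-1/2}-1$ and its first two $D$-derivatives are at most $\min(1,\xi_3)$ in absolute value. So $|D^\ell(W-W_0)|\le CW_0(1/d+y/B)$. Applying the product rule and integrating over $y$ gives
\[
|D^\ell J_t(ta)-W_0\,D^\ell H(ta)|\le C\,t\,W_0\,(1/d+1/B).
\]
It remains to show that $\E_t[W_0/B]\le C\omega(t)/d$.

Condition on $g$, the prices and the set $S(t)$, of size $d-1$. Put $\vartheta=B/d$, so that $\E\vartheta\le a_{\max}$. For $t\le\bar t$ the conditional densities of the $Y_j$ are bounded, so $\E Y_j^{-1/2}\le C$. By the inequality of arithmetic and geometric means, and then Jensen's inequality with $4/(d-1)\le1$,
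\[
\E\vartheta^{-2}\le C\prod_{j\in S(t)}\E Y_j^{-2/(d-1)}\le C\prod_{j\in S(t)}\bigl(\E Y_j^{-1/2}\bigr)^{4/(d-1)}\le C .
\]
Under this conditioning $W_0$ is a function of $B$ alone, and $|\partial\log W_0/\partial\log B|\le1$. Let $\bar W$ be its value at $B=d$. Then
\[
\bar W/(\vartheta+\vartheta^{-1})\le W_0\le\bar W(\vartheta+\vartheta^{-1}).
\]
The upper bound gives $\E[W_0/B]\le C\bar W/d$. The lower bound and Jensen's inequality give $\E W_0\ge\bar W/C$. Thus $\E[W_0/B]\le C\,\E[W_0]/d$, and averaging over the conditioning completes the proof.
\end{proof}

\paragraph{Two bounds on $\pi$.} Since $d-1<K-1$, the event $N(t)=d-1$ requires some rival to have $|Z_j|\le ta_j$. Therefore
\begin{equation}\label{eq:small}
\pi(t)\le Ka_{\max}t .
\end{equation}
The bound \eqref{eq:dom} is uniform in $a$. Together with \eqref{eq:small}, it shows that $e$ is finite and that \eqref{eq:rep} may be differentiated twice under the integrals.

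Next, let $T_1>\dots>T_{K-1}$ be the ordered values of $|Z_j|/a_j$ among the rivals, and put $T_0=\infty$. Then $N(t)=d-1$ exactly when $T_d\le t<T_{d-1}$. Each $|Z_j|/a_j$ has density at most $a_{\max}$. So the probability that some two of them lie within $K^{-3}$ of each other is at most $a_{\max}/K$. For every interval $I$, it follows that
\begin{equation}\label{eq:gap}
\int_I\pi(t)\,dt\ge K^{-3}\Bigl(\Pr\bigl([T_d,T_d+K^{-3}]\subseteq I\bigr)-\frac{a_{\max}}{K}\Bigr).
\end{equation}

\paragraph{Proof of part (c).} Multiplying all prices by a constant does not change $\bw$. We may therefore take $a_{\min}=1$, so that constants depend only on $\rho$. Recall that $g$ is independent of $N(t)$. By Lemma~\ref{lem:est}(i) and (ii),
\begin{equation}\label{eq:split}
\LL e(a)\ge\frac13\int_{\bar x}^\infty\frac{H(ta)}{t^2}\,\pi(t)\,dt-Cd\int_0^{\bar x}\frac{\pi(t)}{t}\,dt .
\end{equation}
Each rival belongs to $S(\bar x)$ with probability at least $p_0=p(\bar x\rho)$. If $A\ge4/p_0$, then $d\le p_0(K-1)/2$, and Hoeffding's inequality gives
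\[
\Pr(N(\bar x)\le d-1)\le e^{-p_0^2(K-1)/2}.
\]
Since $N$ is non-increasing, this also bounds $\pi$ on $(0,\bar x]$. Taking its geometric mean with \eqref{eq:small}, we see that the subtracted term in \eqref{eq:split} is at most $CK^{3/2}e^{-K/C}$.

Let $I=[\bar x,\,2\sqrt{\log K}+1]$. We have just shown that $T_d>\bar x$ except with exponentially small probability. Also $\Pr(T_1>2\sqrt{\log K})\le1/K$. So \eqref{eq:gap} gives $\int_I\pi\ge K^{-3}/2$ for large $K$. On $I$, the bound $H(x)\ge x\varphi(x+1)$ gives $H(ta)/t^2\ge K^{-C}$. The first term of \eqref{eq:split} is thus at least $K^{-C}$.

Since $K\ge A$, a large enough $A$ makes $\LL e>0$ on $[a_{\min},a_{\max}]$. Hence $v_i$ is strictly convex. \qed

\paragraph{The payoff in a large market.} The function $P$ is continuous and decreases strictly from $1$ to $0$. It is convex, because the derivative $-\varphi(\sqrt z)/\sqrt z$ of $p(\sqrt z)$ is increasing. For a trial $G$ and a ratio $\alpha>1$, define the \emph{clearing level} $r(G,\alpha)>0$ by
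\begin{equation}\label{eq:clear}
\int P(rs)\,dG(s)=1/\alpha .
\end{equation}
It is continuous in $(G,\alpha)$ and strictly increasing in $\alpha$. Because $P$ is convex,
\begin{equation}\label{eq:mono}
r(G_0,\alpha)\le r(G,\alpha)\le r(\mu,\alpha).
\end{equation}

\begin{lemma}[Limiting payoff]\label{lem:limit}
Fix $A>1$, and let $d<K\le Ad$. Let $\bar G$ be the average of the rivals' trials, and put $r=r(\bar G,K/d)$. For $d$ large, there is $\Gamma>0$ such that, for $\ell\in\{0,1,2\}$ and $s\in[\sigma_L^2,\sigma_H^2]$,
\[
\Bigl|\frac{d^\ell}{ds^\ell}\Bigl(\frac{v_i(s)}{\Gamma}-\frac{V(rs)}{\sqrt r}\Bigr)\Bigr|\le C\sqrt{\frac{\log d}{d}} .
\]
The constant $C$ and the required size of $d$ depend only on $A$, $\mu$ and $F$.
\end{lemma}

\begin{proof}
Put $t^*=\sqrt r$. Since $p(t^*a_{\min})\ge1/A$, we have $t^*\le\bar t-1$ for a constant $\bar t$. By \eqref{eq:clear},
\[
\E N(t^*)=(K-1)d/K\in(d-1,d).
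\]
On $[0,\bar t]$, the derivative of $\E N(t)=\sum_{j\ne i}\E\,p(ta_j)$ is at most $-d/C$.

Let $\delta=C_2\sqrt{(\log d)/d}$, where $C_2$ is a large constant, and take $d$ large enough that $\delta\le1$. The variable $N(t)$ is a sum of fewer than $Ad$ independent indicators. So Hoeffding's inequality gives
\[
\Pr\bigl(N(t^*+\delta/2)\ge d-1\bigr)\le d^{-14},\qquad\Pr\bigl(N(t^*-\delta/2)\le d-1\bigr)\le d^{-14},
\]
the second provided that $t^*>\delta/2$.

Let $I=(t^*-\delta,t^*+\delta)\cap(0,\infty)$. Then $\pi\le d^{-14}$ outside $I$, and $|T_d-t^*|\le\delta/2$ with probability at least $1-2d^{-14}$. By \eqref{eq:gap} and the bound $\omega\ge1/3$,
\[
\Gamma:=\int_I\frac{\omega(t)\pi(t)}{t}\,dt\ge\frac{1}{Cd^3}.
\]
This integral is finite by \eqref{eq:small}.

Now apply $D^\ell$ to \eqref{eq:rep}. Outside $I$, taking a geometric mean with \eqref{eq:small} gives $\pi(t)\le Cd^{-6}\sqrt t$. By Lemma~\ref{lem:est}(i), this region contributes at most $Cd^{-5}\le C\Gamma/d^2$. By Lemma~\ref{lem:est}(iii), the interval $I$ contributes
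\[
\int_I\frac{\omega(t)\pi(t)}{t}\Bigl(\frac{D^\ell H(ta)}{t}+O(1/d)\Bigr)dt .
\]
The function $H(x)/x$ is smooth on $[0,\infty)$. Hence $t\mapsto D^\ell H(ta)/t$ is Lipschitz on $(0,\bar t]$, uniformly in $a$. We conclude that
\[
D^\ell e(a)=\Gamma\Bigl(\frac{D^\ell H(t^*a)}{t^*}+O(\delta)\Bigr)\qquad\text{uniformly on }[a_{\min},a_{\max}].
\]
Equivalently, $e(\sqrt z)/\Gamma$ and $h(rz)/\sqrt r$ differ by $O(\delta)$ on $[a_{\min}^2,a_{\max}^2]$, together with their first two derivatives. Substituting into \eqref{eq:v} proves the lemma.
\end{proof}

\paragraph{Proof of parts (a) and (b).} The second derivative of the approximation in Lemma~\ref{lem:limit} is
\[
s^{-3/2}\,(rs)^{3/2}V''(rs).
\]
By \eqref{eq:V2}, the function $z^{3/2}V''(z)$ is continuous on $[0,\infty)$, negative on $[0,z_-)$ and positive on $(z_+,\infty)$.

For (a), we may assume that $\alpha_--\varepsilon>1$. By \eqref{eq:alpha} and \eqref{eq:mono},
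\[
r\le r(\mu,\alpha_--\varepsilon)<r(\mu,\alpha_-)=z_-/\sigma_H^2 .
\]
So $rs$ stays in a fixed compact subset of $[0,z_-)$, whatever the rivals choose. By Lemma~\ref{lem:limit}, $v_i''<0$ on $[\sigma_L^2,\sigma_H^2]$ once $d$ is large.

For (b), part (c) allows us to assume that $K\le Ad$. Then $r$ is bounded above, and
\[
r\ge r(G_0,\alpha_++\varepsilon)>r(G_0,\alpha_+)=z_+/\sigma_L^2 .
\]
So $rs$ stays in a fixed compact subset of $(z_+,\infty)$, and $v_i''>0$ once $d$ is large. \qed

\paragraph{Proof of part (d).} We have $1/\psi_{\max}\le z_-\le z_+\le1/\psi_{\min}$. For all $s$ and $c$, this gives
\[
\rho^{-2}\le\frac{z_-s\,\psi(c)}{\sigma_H^2}<\frac{z_+\sigma_0^2\,\psi(c)}{\sigma_L^2}\le\rho^2 .
\]
The claim follows from \eqref{eq:alpha}, since $p$ is strictly decreasing. \qed

\section{The Phase Diagram}

Theorem~\ref{thm:main} leaves open the ratios between $\alpha_-$ and $\alpha_+$. In this section Assumptions~\ref{ass:cost} and~\ref{ass:gauss} hold, $d\to\infty$, and $K/d\to\alpha\in(1,\infty)$. We begin with finite menus, such as the sample sizes of \cite{AFJ}.

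\begin{corollary}[Limiting equilibria]\label{cor:finite}
Fix a finite menu, and let $U(G,r)=\int V(rs)\,dG(s)$.
\begin{enumerate}
\item[(i)] Take a sequence of mixed equilibria whose average distribution over the menu converges to $\nu$. Then every trial in the support of $\nu$ maximizes $U(\cdot,r)$ at $r=r(\sum_G\nu(G)G,\alpha)$.
\item[(ii)] If $G$ is the unique maximizer of $U(\cdot,r(G,\alpha))$, then it is a strict equilibrium for all sellers to choose $G$, for all large $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
A rival who mixes has the same effect on $v_i$ as one who plays the mixture of the laws. Removing one seller changes the average trial by $O(1/K)$. So in each part, the clearing levels faced by the sellers converge uniformly to the stated one. By Lemma~\ref{lem:limit} with $\ell=0$, each strict comparison between two trials under $U(\cdot,r)$ holds for every seller when $d$ is large. Both claims follow.
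\end{proof}

For the unrestricted menu we use one more condition.

\begin{assumption}[One inflection point]\label{ass:one}
The zeros $z_-$ and $z_+$ coincide. We denote their common value by $z^*$.
\end{assumption}

\begin{lemma}\label{lem:one}
Assumption~\ref{ass:one} holds if $F$ is uniform, and it holds whenever $\psi_{\max}\le9\psi_{\min}$.
\end{lemma}

\begin{proof}
Let $m(z)$ and $\varsigma^2(z)$ be the mean and variance of $\psi(c)$ under the density proportional to $F(c)\psi(c)^{-1/2}e^{-z\psi(c)/2}$. By \eqref{eq:V2}, $V''(z)$ has the sign of $zm(z)-1$. Since $m'=-\varsigma^2/2$, the derivative of this function at any of its zeros is $m-\varsigma^2/(2m)$. The zero is therefore unique if $\varsigma^2<2m^2$ always holds.

If $\kappa=\psi_{\max}/\psi_{\min}\le9$, then
\[
\varsigma^2\le(\psi_{\max}-m)(m-\psi_{\min})\le\frac{(\kappa-1)^2}{4\kappa}\,m^2<2m^2 .
\]
If $F$ is uniform, $\psi$ has density proportional to $(\psi-\psi_{\min})\psi^{-1/2}e^{-z\psi/2}$ on an interval. This density is log-concave. A nonnegative variable with a log-concave density has an increasing hazard rate, and so $\varsigma^2\le m^2$ \cite{BP}.
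\end{proof}

By \eqref{eq:h} and Assumption~\ref{ass:one}, $V'$ decreases from $+\infty$ on $(0,z^*]$ and then increases to $0$. So it has a unique zero $z^\circ<z^*$ and is negative beyond it. Define
\[
\alpha^\circ=1/P(z^\circ),\qquad\alpha^*=1/P(z^*).
\]
These satisfy $1<\alpha^\circ<\alpha^*$ and depend only on $F$. By \eqref{eq:alpha}, both $\alpha_-$ and $\alpha_+$ tend to $\alpha^*$ as $\sigma_H/\sigma_L\to1$. Thus, for small differences in quality, the whole transition takes place near $\alpha^*$ on every menu. The next result holds for differences of any size.

\begin{theorem}[Exact limits of opacity and transparency]\label{thm:sharp}
Suppose that Assumptions~\ref{ass:cost}--\ref{ass:one} hold, the menu is unrestricted, and $K/d\to\alpha\in(1,\infty)$ as $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha^*$, then for every prior $\mu$, the profile with no trials is not an equilibrium for large $d$. If $\alpha<\alpha^*$, then for every prior with $\sigma_H/\sigma_L$ close enough to $1$, it is the unique equilibrium for large $d$.
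\item[(b)] If $\alpha<\alpha^\circ$, then for every prior $\mu$, full revelation by all sellers is not an equilibrium for large $d$. If $\alpha>\alpha^\circ$, there is a two-point prior for which it is a strict equilibrium for large $d$.
\end{enumerate}
As $\psi_{\max}/\psi_{\min}\to1$, we have $\alpha^*\to1/p(1)\approx3.15$ and $\alpha^\circ\to1/p(x^\circ)\approx1.85$. Here $x^\circ\approx0.612$ is the positive solution of $\varphi(x)=xp(x)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Opacity.} Let $\alpha>\alpha^*$ and $r=r(G_0,\alpha)$. Then $r\sigma_0^2>z^*$. Suppose that no rival offers a trial. By Lemma~\ref{lem:limit}, $v_i$ is strictly convex on a fixed neighborhood of $\sigma_0^2$ for large $d$. Consider the binary signal that equals $1$ with probability $1/2+\eta(\sigma_i^2-\sigma_0^2)$. For small $\eta>0$, its two posterior means are distinct and lie in that neighborhood. It is therefore a profitable deviation.

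If $\alpha<\alpha^*$, then $\alpha<\alpha_-$ whenever $\sigma_H/\sigma_L$ is close enough to $1$, and Theorem~\ref{thm:main}(a) applies.

\paragraph{Transparency fails below $\alpha^\circ$.} Let $r=r(\mu,\alpha)$, $z_L=r\sigma_L^2$ and $z_H=r\sigma_H^2$. Since $P(z_L)\ge1/\alpha>P(z^\circ)$, we have $z_L<z^\circ$. The shape of $V'$ then implies that $V'(z)<V'(z_L)$ for all $z>z_L$. So $V'(z_L)$ exceeds the slope of the chord from $z_L$ to $z_H$. For some small $\eta>0$, it follows that
\[
V\bigl((1-\eta)z_L+\eta z_H\bigr)>(1-\eta)V(z_L)+\eta V(z_H).
\]
Consider a trial that pools a small mass of variances near $\sigma_L^2$ with a small mass near $\sigma_H^2$, in the proportions $1-\eta$ and $\eta$, and reveals all other variances. By continuity, the neighborhoods can be chosen so that this trial has a strictly larger value of $U(\cdot,r)$ than $\mu$ has. By Lemma~\ref{lem:limit}, it is a profitable deviation for large $d$.

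\paragraph{Transparency is possible above $\alpha^\circ$.} Choose $z_L\in(z^\circ,z^*)$ with $P(z_L)>1/\alpha$. Then $V'(z_L)<0$. Since $V$ is bounded, the slope of the chord from $z_L$ to $z_H$ tends to zero as $z_H\to\infty$. Choose $z_H>z^*$ so large that this slope exceeds $V'(z_L)$ and $P(z_H)<1/\alpha$. Let $\mu$ be the prior on $\{z_L,z_H\}$ with $\int P\,d\mu=1/\alpha$, so that $r(\mu,\alpha)=1$.

Let $\Delta$ be $V$ minus its chord on $[z_L,z_H]$. It vanishes at both endpoints, and $\Delta'(z_L)<0$. It is concave on $[z_L,z^*]$ and convex on $[z^*,z_H]$. Hence $\Delta<0$ on $(z_L,z_H)$, and $\Delta'(z_H)>0$.

These strict inequalities are stable under small $C^1$ perturbations of $V$. Suppose that all rivals reveal fully. By Lemma~\ref{lem:limit} with $\ell=0,1$, the function $v_i$ lies strictly below its own chord on $(z_L,z_H)$ for large $d$. Full revelation is then the unique best response.

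\paragraph{The limiting constants.} By \eqref{eq:h}, the only zero of $h''$ is $1$, and the only zero of $h'$ is $(x^\circ)^2$. Hence $z^*\in[1/\psi_{\max},1/\psi_{\min}]$ and $z^\circ\in[(x^\circ)^2/\psi_{\max},(x^\circ)^2/\psi_{\min}]$. Substituting these ranges into $P$ gives the stated limits. \qed

\section{Conclusion}

When sellers hold different data, their number alone does not determine whether they offer free samples. Sellers whom the buyer always needs lose from any disclosure. With Gaussian features and no bias, the incentive in a high-dimensional market reverses as the number of sellers per dimension grows, and for similar sellers it reverses at about $3.15$.

Three questions remain open. Our exact formula uses Gaussian features, and we have not shown that the same thresholds hold for other distributions. Theorem~\ref{thm:none} covers idiosyncratic bias only when the buyer uses every seller, so the location of the transition with bias is unknown. Finally, our buyer fixes the weights before seeing the purchased data. A buyer who purchases in stages could learn quality from paid samples, and this may change what a free trial is worth.

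\end{document}
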